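# A Note on a Direct Reduction from SAT to Maximum k-Subset Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum k-Subset Intersection (MSI) problem one must pick exactly $k$ sets from a given collection so that they share as many elements as possible. Xavier proved that, if SAT has no probabilistic algorithm running in time $2^{n^\epsilon}$, then MSI has no polynomial time $1/N^{\epsilon'}$-approximation on instances of size $N$, where $\epsilon'>0$ depends only on $\epsilon$. That proof rests on the inapproximability of Maximum Edge Biclique, and through it on Khot's quasi-random PCP. We prove the same theorem by a short, self-contained reduction from SAT. It uses neither the PCP theorem nor any earlier hardness result.

**Key Words:** Hardness of approximation, Subset Intersection, Multilinear forms

## 1 Introduction

An instance of the Maximum k-Subset Intersection (MSI) problem consists of a collection of subsets of a finite set, together with a positive integer $k$. A solution is a choice of exactly $k$ of the subsets. Its value, to be maximized, is the size of their intersection. Clifford and Popa [10] asked how hard this problem is, and Xavier gave the following answer.

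**Theorem 1 (Xavier [19])** *For every $\epsilon>0$ there is an $\epsilon'>0$ with the following property. If no probabilistic algorithm decides SAT on instances of size $n$ in time $2^{n^\epsilon}$, then no polynomial time algorithm approximates MSI within ratio $1/N^{\epsilon'}$ on instances of size $N$.*

Xavier's argument is short because it invokes the corresponding theorem for Maximum Edge Biclique, due to Ambühl, Mastrolilli and Svensson [1]. Their proof uses Khot's quasi-random PCP [12]. That construction starts from the inapproximability of the minimum distance of codes. It then passes through a sum-check protocol, an outer verifier analyzed with the low-degree test of Arora and Sudan [4], and an inner verifier.

Other results on MSI concern additive error [18] or parameterized complexity [13, 9]. Stronger bounds for bicliques are known under the Small Set Expansion Hypothesis [14]. Hair and Sahai [11] recently adapted Khot's construction to obtain a deterministic reduction to a dense subhypergraph problem. Rashkovits [16] derives an NP-hard constant gap for Densest k-Subgraph, assuming intermediate results of a preprint on Sparsest Cut [15]. Such a gap could replace our Lemma 5, but the difficulty would then lie in [15].

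In this note we prove Theorem 1 from scratch. The only tools are linear algebra, the Schwartz–Zippel lemma, Parseval's identity and standard tail bounds. Two things make the proof short.

- Membership in a linear code is checked by three linear equations in four values of one multilinear form. This replaces the sum-check protocol.
- One sampling procedure replaces the outer and inner verifiers. MSI needs only a small constant gap from it, so we only have to decode a function that passes nearly all local tests. A majority argument does this.

The general plan is Khot's [12]: start from minimum distance, encode by polynomials, query along a random dual codeword, and analyze by Fourier expansion. Lemma 2 is the reduction of Bhattiprolu, Guruswami, Lee and Ren [7], which builds on Austrin and Khot [5]. Our three equations are in the spirit of the tensor test of Arora et al. [3], and multilinear encodings are also used to simplify the PCP theorem in [2]. Lemma 4 is a version of the self-correction argument of [8, 17]. The last step is a one-sided version of the randomized product of Berman and Schnitger [6], a technique also used in [1, 12]. We prove all of these steps in full.

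Section 2 reduces SAT to a problem about multilinear forms. Section 3 turns that problem into MSI and proves Theorem 1.

## 2 Hardness Result

In this section we turn a formula $\varphi$ of size $n$ into a random check on a multilinear form.

Fix a positive integer $d$, and put $\eta=2^{-d-6}$. Let $F$ be the field with $q$ elements, where $q$ is the power of two with $n\le q<2n$. Throughout, $n$ is large in terms of $d$. Constants in $O(\cdot)$ may depend on $d$, and each $o(1)$ is bounded by a function of $d$ and $n$ that tends to zero as $n\to\infty$. Random choices are uniform and independent unless stated otherwise.

For a vector space $E$ over $F$, a *form* on $E^d$ is a map $E^d\to F$ that is linear in each of its $d$ arguments. We call these arguments *blocks*. The Schwartz–Zippel lemma says that a nonzero polynomial of degree at most $D$ over $F$ vanishes on at most a fraction $D/q$ of the points. In particular, distinct forms agree on at most a fraction $d/q$ of the points.

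The *weight* of a vector is its number of nonzero entries.

**Lemma 2** *A randomized polynomial time algorithm computes from $\varphi$ an integer $m=O(n^{2/d})$ and a nonzero binary matrix $H$, with rows and columns indexed by $I=[m]^d$, such that the following holds with probability $1-o(1)$.*

*(a) If $\varphi$ is satisfiable, some nonzero $y\in F^I$ with $Hy=0$ has weight at most $3\eta|I|$.*

*(b) Otherwise, every nonzero $y\in F^I$ with $Hy=0$ has weight at least $(4\eta-o(1))|I|$.*

**Proof.** Write $\varphi$ as a circuit of NAND gates. Take a variable $z_i$ over $\mathbb F_2$ for each wire, and one more variable $z_0$. After adding unused inputs, the number $\nu$ of variables satisfies $n\le\nu=O(n)$. Impose the equations

- $z_i^2=z_iz_0$ for each wire $i$;
- $z_lz_0=z_0^2+z_iz_j$ for each gate with inputs $i,j$ and output $l$;
- $z_lz_0=z_0^2$ for the output wire $l$ of the circuit.

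A nonzero solution must have $z_0=1$, so one exists exactly when $\varphi$ is satisfiable. Replacing each product $z_iz_j$ by an entry $Z_{ij}$ defines a linear space $\mathcal Z$ of symmetric binary matrices. A symmetric binary matrix of rank one equals $zz^{\mathsf T}$ for some $z\neq0$. Thus $\mathcal Z$ contains a matrix of rank one exactly when $\varphi$ is satisfiable.

Choose $L=10^4\nu$ random vectors $b_1,\dots,b_L\in\mathbb F_2^\nu$. By Hoeffding's inequality and a union bound, except with probability $2^\nu\cdot 2e^{-2\nu}=o(1)$, every nonzero $z$ has $b_i\cdot z=1$ for between $0.49L$ and $0.51L$ indices $i$. Assume this, and consider the linear code
$$\{(b_i^{\mathsf T}Zb_j)_{i,j\in[L]}: Z\in\mathcal Z\}.$$

A matrix of rank one gives a nonzero word of weight at most $(0.51L)^2\le0.27L^2$.

A matrix $Z$ of larger rank has two independent rows $z,z'$. Each $b_j$ has inner product 1 with either none or two of $z,z',z+z'$. Hence $Zb_j\ne0$ for at least $\frac32\cdot0.49L$ indices $j$, and the word of $Z$ has weight at least $\frac32(0.49L)^2\ge0.36L^2$.

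Put $m=\lceil(0.09L^2/\eta)^{1/d}\rceil$. Then $|I|>L^2$ and $(\eta-o(1))|I|\le0.09L^2\le\eta|I|$. Pad the codewords with zeros to length $|I|$, and compute a square binary matrix $H$ whose binary kernel is the padded code. The padding ensures that $H\neq0$.

This proves (a), and it proves (b) for binary $y$. For a general nonzero $y$ with $Hy=0$, expand its entries in a basis of $F$ over $\mathbb F_2$. Some component is a nonzero binary vector in the kernel, and its weight is at most that of $y$. ∎

From now on, fix an $H$ for which the conclusion of Lemma 2 holds, and an entry $H_{i_0j_0}=1$. Let $\Omega=(F^{m\times m\times m})^d$. Every form on $\Omega$ has a unique expansion
$$W(x)=\sum_{i,j,l\in I}w_{ijl}\prod_{r=1}^d x_r(i_r,j_r,l_r).$$

For $a\in(F^m)^d$ and $i\in I$, write $a^i=\prod_r a_r(i_r)$. Let $e_i\in(F^m)^d$ have the $i_r$-th unit vector as its $r$-th block. We take tensor products block by block. Thus $a\otimes b\otimes c$ and $a\otimes\mathrm{Id}$ are the points of $\Omega$ with blocks $a_r\otimes b_r\otimes c_r$ and $a_r\otimes\mathrm{Id}$, where $\mathrm{Id}$ is the $m\times m$ identity matrix. We have
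$$W(a\otimes b\otimes c)=\sum_{i,j,l}w_{ijl}\,a^ib^jc^l,\qquad W(a\otimes \mathrm{Id})=\sum_{i,j}w_{ijj}\,a^i.$$

A *check* is drawn by choosing $a,b,c\in(F^m)^d$ and $h\in I$ at random. The form $W$ *passes* it if
$$
\begin{aligned}
W(a\otimes b\otimes c)&=\Big(\sum_{i,j}H_{ij}a^ib^j\Big)\,W(e_{i_0}\otimes e_{j_0}\otimes c),\\
W(a\otimes\mathrm{Id})&=0,\\
W(e_{i_0}\otimes e_{j_0}\otimes e_h)&=0.
\end{aligned}\tag{1}
$$
These are homogeneous linear equations in the values of $W$ at four points. Let $\operatorname{acc}(W)$ be the probability that $W$ passes.

**Lemma 3** *If $\varphi$ is satisfiable, some nonzero form $W$ has $\operatorname{acc}(W)\ge1-3\eta$. Otherwise, every nonzero form $W$ has $\operatorname{acc}(W)\le1-4\eta+o(1)$.*

**Proof.** Put $y_l=w_{i_0j_0l}$. The first equation of (1) is a polynomial identity in $a,b,c$ exactly when $w_{ijl}=H_{ij}y_l$ for all $i,j,l$. Given this, the second is an identity exactly when $Hy=0$. The third says that $y_h=0$.

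If $\varphi$ is satisfiable, take $w_{ijl}=H_{ij}y_l$ with $y$ from Lemma 2(a).

Now let $\varphi$ be unsatisfiable and $W\ne0$. If one of the first two equations is not an identity, then $\operatorname{acc}(W)\le3d/q$. If both are identities, then $y\ne0$ and $Hy=0$. By Lemma 2(b), the third equation then fails with probability at least $4\eta-o(1)$. ∎

## 3 Inapproximability Result

In this section we turn the check into a distribution on small subsets of a set $V$, and then sample an MSI instance from that distribution. We first need a way to recognize functions that are close to forms.

For $T\subseteq[d]$, let $x_T$ be the point $x$ with its blocks outside $T$ set to zero. Define
$$D_xg(a)=\sum_{T\subseteq[d]}g(a+x_T).$$
Let $\sigma_{r,\lambda}$ be the map that multiplies the $r$-th block by $\lambda$. Since $F$ has characteristic two, every form $g$ satisfies
$$D_xg(a)=g(x),\qquad g(\sigma_{r,\lambda}x)=\lambda g(x)\quad(r\in[d],\ \lambda\in F\setminus\{0\}).\tag{2}$$

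**Lemma 4** *Let $g:\Omega\to F$. Suppose that each single identity in (2) fails with probability at most $8\eta=2^{-d}/8$ over random $x,a$. Then $g$ agrees with some form on at least $3/4$ of $\Omega$.*

**Proof.** Fix any $x$, and choose $a,b\in\Omega$ at random. Each of the $2^d$ pairs $(a+b+x_T,\,b)$ is uniform. Applying the first identity to all of them, we get with probability at least $7/8$ that
$$D_xg(a+b)=\sum_{T\subseteq[d]}\ \sum_{U\subseteq[d]}g\big(b+(a+b+x_T)_U\big)=D_xg(a).$$
The last equality holds because only $U=[d]$ contributes. Indeed, if $r\notin U$, the terms for $T$ and $T\triangle\{r\}$ cancel.

Since $a$ and $a+b$ are independent, there is a value $W(x)$ such that
$$\Pr_a[D_xg(a)=W(x)]\ge7/8.\tag{3}$$

We claim that $W$ is a form. Let $x,x',x''$ agree outside block $r$, with $x''_r=x_r+x'_r$. For every $a$,
$$D_{x''}g(a)=D_xg(a)+D_{x'}g(a+x_{\{r\}}).$$
By (3), some $a$ makes all three terms equal to the corresponding values of $W$. So $W(x'')=W(x)+W(x')$.

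Next let $\sigma=\sigma_{r,\lambda}$ with $\lambda\neq0$. Applying the second identity at the points $a+x_T$ gives $D_{\sigma x}g(\sigma a)=\lambda D_xg(a)$ with probability at least $7/8$. Together with (3), this yields $W(\sigma x)=\lambda W(x)$, and the claim follows.

Finally, (3) and the first identity give $\Pr_x[W(x)\ne g(x)]\le1/8+8\eta\le1/4$. ∎

Put $V=\Omega\times F$ and $\Lambda=(F^6)^d$. The forms on $\Lambda$ make up a space of dimension $K=6^d$. Let $u^j\in\Lambda$ be the point whose blocks all equal the $j$-th unit vector. Put $\gamma=2^{-d}\eta/10$, and fix an integer $t>2K$, depending only on $d$, such that
$$4^K(1+d^K)(1-\gamma)^{t-2K}\le\gamma.\tag{4}$$
The following procedure runs in time polynomial in $n$.

**Algorithm 1** (sampling a subset of $V$)

1. Draw a check, and let $z^1,\dots,z^4\in\Omega$ be its four points. Choose $z^5,z^6\in\Omega$ at random.
2. Define $\pi:\Lambda\to\Omega$ by $\pi(s)_r=\sum_{j=1}^6s_r(j)\,z^j_r$, so that $\pi(u^j)=z^j$.
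3. Let $C$ be the space of forms $p$ on $\Lambda$ that satisfy (1) with $p(u^j)$ in place of $W(z^j)$, for $j=1,\dots,4$.
4. Choose $s^1,\dots,s^t\in\Lambda$ at random.
5. Choose $(\lambda_1,\dots,\lambda_t)\in F^t$ uniformly, subject to $\sum_i\lambda_ip(s^i)=0$ for all $p\in C$.
6. Return $Q=\{(\pi(s^i),\lambda_i):i\in[t]\}$.

We call the pair $(\pi,C)$ a *chart*. Random charts have two properties.

**(P1)** If $W$ is a form on $\Omega$, then $W\circ\pi$ is a form on $\Lambda$. It lies in $C$ exactly when $W$ passes the check.

**(P2)** For a random chart and random $s,s'\in\Lambda$, the pair $(\pi(s),\pi(s'))$ is within statistical distance $2d/q$ of uniform on $\Omega^2$. Moreover, every fixed $\psi:\Omega\to[0,2]$ with mean $\mu$ satisfies
$$\mathbb E_\pi\big(\mathbb E_s\,\psi(\pi(s))-\mu\big)^2\le8d/q.$$

Property (P1) is immediate. For (P2), the $d$ determinants $s_r(5)s'_r(6)-s_r(6)s'_r(5)$ are all nonzero except with probability at most $2d/q$. When they are nonzero, the choice of $z^5,z^6$ makes the pair exactly uniform. The displayed quantity equals $\mathbb E[(\psi(\pi(s))-\mu)(\psi(\pi(s'))-\mu)]$, so it is at most $4\cdot2d/q$.

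Call $X\subseteq V$ a *half* if $|X|=|V|/2$, and put $\operatorname{val}(X)=2^t\Pr[Q\subseteq X]$.

**Lemma 5** *If $\varphi$ is satisfiable, some half $X$ has $\operatorname{val}(X)\ge2-3\eta-o(1)$. Otherwise, every half $X$ has $\operatorname{val}(X)\le2-4\eta+\gamma+o(1)$.*

**Proof.** Fix a nontrivial additive character $\chi:F\to\{1,-1\}$. Given $X$, let $f_x(\lambda)$ be 2 if $(x,\lambda)\in X$ and 0 otherwise. Expand
$$f_x(\lambda)=\sum_{\alpha\in F}\hat f_x(\alpha)\chi(\alpha\lambda).$$
A function with values in $[0,2]$ has variance at most 1. By Parseval's identity,
$$0\le\hat f_x(0)\le2,\qquad\sum_{\alpha}\hat f_x(\alpha)^2\le4,\qquad\sum_{\alpha\ne0}\hat f_x(\alpha)^2\le1.\tag{5}$$

Let $C'=\{(p(s^1),\dots,p(s^t)):p\in C\}$. In step 5, the average of $\chi(\sum_i\alpha_i\lambda_i)$ is 1 if $(\alpha_1,\dots,\alpha_t)\in C'$ and 0 otherwise. Hence
$$\operatorname{val}(X)=\mathbb E\prod_{i=1}^t f_{\pi(s^i)}(\lambda_i)=\mathbb E\sum_{(\alpha_1,\dots,\alpha_t)\in C'}\ \prod_{i=1}^t\hat f_{\pi(s^i)}(\alpha_i).\tag{6}$$

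*The satisfiable case.* Take $W$ from Lemma 3. Let $g(x)=W(x)$ where $W(x)\ne0$, and $g(x)=1$ elsewhere. Then $X=\{(x,\lambda):\chi(\lambda g(x))=1\}$ is a half. Its coefficients $\hat f_x(\alpha)$ equal 1 for $\alpha\in\{0,g(x)\}$ and vanish otherwise.

All terms in (6) are therefore nonnegative, and the zero vector contributes 1. If $W$ passes the check and is nonzero at every $\pi(s^i)$, then the vector of values of $W\circ\pi$ contributes another 1. By (P2) and the Schwartz–Zippel lemma, this happens with probability at least $1-3\eta-3td/q$.

*The unsatisfiable case.* Let $X$ be any half. For a chart and a form $p\in C$, put
$$A(p)=\mathbb E_s\big|\hat f_{\pi(s)}(p(s))\big|.$$
Take absolute values in (6). Since the $s^i$ are independent,
$$\operatorname{val}(X)\le\mathbb E_{(\pi,C)}\sum_{p\in C}A(p)^t.$$
Call a nonzero $p\in C$ *heavy* if $A(p)>1-\gamma$, and *light* otherwise. We bound the three kinds of terms separately.

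*The zero form.* Since $X$ is a half, the function $x\mapsto\hat f_x(0)$ has mean 1. By (P2), $\mathbb E(A(0)-1)^2=o(1)$. As $0\le A(0)\le2$ and $t$ is constant, $\mathbb E[A(0)^t]=1+o(1)$.

*Light forms.* Fix a chart. For random $s^1,\dots,s^K$, let $M$ be the number of forms in $C$ that vanish at all these points. Then $\mathbb E M\le1+q^K(d/q)^K=1+d^K$. Any list of values at these points is taken by at most $M$ forms in $C$. By Cauchy–Schwarz and (5),
$$\sum_{p\in C}A(p)^{2K}\le\mathbb E\sum_{p\in C}\prod_{i=1}^K\hat f_{\pi(s^i)}(p(s^i))^2\le4^K\,\mathbb E M\le4^K(1+d^K).$$
By (4), the sum of $A(p)^t$ over light forms is at most $\gamma$.

*Heavy forms.* For each $x\in\Omega$, let $g(x)$ be a nonzero $\alpha$ that maximizes $|\hat f_x(\alpha)|$ among nonzero $\alpha$. The function $g$ depends only on $X$. By (5), this maximum is at most 1, and every other nonzero $\alpha$ has $|\hat f_x(\alpha)|\le1/\sqrt2<3/4$. A nonzero form $p$ vanishes on at most a fraction $d/q$ of $\Lambda$, so
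$$A(p)\le1-\tfrac14\Pr_s[p(s)\ne g(\pi(s))]+2d/q.$$
Thus a heavy form has $A(p)^t\le1+o(1)$, and it differs from $g\circ\pi$ on at most a fraction $5\gamma$ of $\Lambda$. Two heavy forms agree on a fraction at least $1-10\gamma>d/q$, so each chart has at most one.

Let $\rho$ be the probability that the chart has a heavy form. Adding the three bounds gives
$$\operatorname{val}(X)\le1+\gamma+\rho+o(1).$$
It remains to show that $\rho\le1-4\eta+o(1)$. We may assume that $\rho\ge1-4\eta$.

Take any one identity in (2), and test it for $g$ at $x=\pi(s)$ and $a=\pi(s')$, with the chart and $s,s'$ random. Since $\pi$ acts linearly on each block, this is the same identity for $g\circ\pi$ at $s,s'$. It involves at most $2^d+1$ points, each uniform in $\Lambda$ for a fixed chart. It holds whenever a heavy form agrees with $g\circ\pi$ at all of them. By (P2), the identity fails for uniform $x,a$ with probability at most
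$$4\eta+5\gamma(2^d+1)+2d/q\le8\eta.$$

Lemma 4 now gives a form $W$ that agrees with $g$ on at least $3/4$ of $\Omega$. Since $g$ never vanishes, $W\ne0$.

Apply (P2) to the indicator function of $\{x:W(x)\ne g(x)\}$. By Chebyshev's inequality, with probability $1-o(1)$ the form $W\circ\pi$ agrees with $g\circ\pi$ on at least $2/3$ of $\Lambda$. If such a chart has a heavy form $p$, then $p$ and $W\circ\pi$ agree on a fraction at least $2/3-5\gamma>d/q$. Hence $W\circ\pi=p\in C$, and $W$ passes the check by (P1). Lemma 3 therefore gives
$$\rho\le\operatorname{acc}(W)+o(1)\le1-4\eta+o(1).\qquad∎$$

Amplifying the gap of Lemma 5 gives the following theorem. It is Theorem 1 in contrapositive form, and it also covers randomized approximation algorithms.

**Theorem 6** *For every $\epsilon>0$ there is an $\epsilon'>0$, depending only on $\epsilon$, with the following property. Suppose that a polynomial time algorithm approximates MSI within ratio $1/N^{\epsilon'}$ on instances of size $N$, with probability at least $2/3$. Then a probabilistic algorithm decides SAT on instances of size $n$ in time $2^{n^\epsilon}$.*

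**Proof.** Fix an integer $d>6/\epsilon$. Given $\varphi$, compute $H$ as in Lemma 2, which succeeds with probability $1-o(1)$. Put $v=|V|=q^{dm^3+1}$, so that
$$n\le v\le2^{O(n^{6/d}\log n)}.$$

Define the constants $c_1=2^{-t}(2-3.1\eta)$ and $c_0=2^{-t}(2-3.9\eta)$, and note that $\gamma\le\eta/20$. By Lemma 5, if $\varphi$ is satisfiable then $\Pr[Q\subseteq X]\ge c_1$ for some half $X$. Otherwise $\Pr[Q\subseteq X]\le c_0$ for every half $X$.

Let $\tau=O(\log v)$ be the least integer with $(c_1/c_0)^\tau\ge v$, and let $R=\lceil v\,c_0^{-\tau}\rceil=v^{O(1)}$. Sample independent sets $U_1,\dots,U_R$, each the union of $\tau$ independent outputs of Algorithm 1. The MSI instance has element set $[R]$, subsets
$$S_u=\{j\in[R]:u\notin U_j\}\qquad(u\in V),$$
and $k=v/2$. If the subsets are required to be distinct, add a private element to each. This changes no intersection of $k\ge2$ of them. The instance has size $N\le v^B$, where $B$ depends only on $d$. Put $\epsilon'=1/(2B)$.

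A solution consists of the subsets $S_u$ with $u$ outside some half $X$, and their intersection is $\{j:U_j\subseteq X\}$. Its size $Y_X$ is binomial, with $R$ trials and success probability $\Pr[Q\subseteq X]^\tau$.

If $\varphi$ is satisfiable, some half has $\mathbb E Y_X\ge Rc_1^\tau\ge v^2$. By Chebyshev's inequality, the optimum is at least $v^2/2$ with probability $1-o(1)$. A $1/N^{\epsilon'}$-approximate solution then has value at least $v^{3/2}/2\ge6v$.

If $\varphi$ is unsatisfiable, every half has $\mathbb E Y_X\le Rc_0^\tau\le2v$. Hence $\mathbb E\,2^{Y_X}\le e^{2v}\le8^v$, and Markov's inequality gives $\Pr[Y_X\ge6v]\le8^{-v}$. There are at most $2^v$ halves, so the optimum is less than $6v$ with probability $1-o(1)$.

To decide $\varphi$, run the approximation algorithm twice, and accept if either solution has value at least $6v$. The error probability is at most $1/9+o(1)$. To use only fair coins, draw each index $h\in I$ by rejection sampling with at most $v$ attempts, which adds $o(1)$ to the error.

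The total running time is polynomial in $v$, hence $2^{O(n^{6/d}\log n)}$. This is at most $2^{n^\epsilon}$ for large $n$, and the finitely many smaller formulas are decided by table lookup. ∎
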